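# Deep ReLU networks for generalized bandlimited functions are hard to compute from point values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandlimited functions with integrable spectrum can be approximated in $L^2(\mu)$, for every probability measure $\mu$, by deep ReLU networks of polynomial size. We show that, if the learning with errors problem is hard, no polynomial-time algorithm can find such a network, even if it knows $\mu$ and may evaluate the function, with very small noise, at points of its own choice. The proof rests on a bandlimited function that is close to a plane wave on a prescribed set, and whose values elsewhere reveal only the phases on that set.

## 1. Introduction

A small network helps in high-dimensional computation only if it can be found. This paper asks whether the networks that approximate bandlimited functions can be computed from point values, as the Nyquist–Shannon theorem might suggest.

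Montanelli, Yang and Du [12] call a function on $B=[0,1]^d$ *generalized bandlimited* if
$$
f(x)=\int_{[-M,M]^d}F(w)K(w\cdot x)\,dw \tag{1}
$$
for a square-integrable $F$ and an analytic kernel $K$, and they write $C_F=\int|F|$. Their main theorem provides a ReLU network $\tilde f$ with $\|\tilde f-f\|_{L^2(\mu)}\le\epsilon$ for *any* measure $\mu$. When $K(t)=e^{it}$ and $M=C_F=\mu(B)=1$, it has $O(\epsilon^{-2}(d+\log\frac1\epsilon)^2)$ units. Its frequencies come from Maurey's theorem, in effect by sampling from $|F|$. Someone who can only evaluate $f$ has no direct access to them.

The number of values is not the obstacle. With unlimited computing time, polynomially many random values suffice for every $\mu$ [2]; see [9, 11, 13, 19] for sharper and related results. There is also an encouraging algorithmic precedent. For the uniform measure on $\{0,1\}^d$, a function whose Walsh coefficients have bounded $\ell^1$-norm can be approximated in polynomial time from values at *chosen* points [8, 10].

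The closest negative results leave our question open. Song, Zadik and Bruna [17] proved, under lattice assumptions, that $\cos(w\cdot x)$ is hard to learn from noisy values at *random* points, but chosen points reveal $w$ at once. Lower bounds against chosen points are known for Boolean formulas [1], for networks with several hidden layers [4], and for agnostic learning [6]. None of these controls $C_F$.

A bound on $C_F$ is a serious constraint, because it prevents us from simply setting $f$ to zero away from the support of $\mu$. For example, if $F$ is a probability density and $|f|$ is close to $1$ at two points, then it is also close to $1$ at their sum.

We show that the answer is nevertheless negative. Let $\mathcal B_d$ denote the class of functions (1) for which $K(t)=e^{it}$, $M=1$, and $F$ is a smooth, even probability density. These functions are real and satisfy $|f|\le C_F=1$. Under the learning with errors (LWE) hypothesis, no polynomial-time algorithm approximates all $f\in\mathcal B_d$ to accuracy $0.7$ in $L^2(\mu)$ for all explicitly given $\mu$. The algorithm may choose its points adaptively, inside or outside $B$. The noise may be any inverse power of $d$, or as small as $2^{-d^c}$ under a stronger form of the hypothesis. To our knowledge, this is the first computational lower bound against chosen points for functions with bounded $C_F$.

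Section 2 constructs the functions and uses no unproved hypothesis (Propositions 2.1 and 2.2, Theorem 2.3). Section 3 recalls a pseudorandom function (Theorem 3.2), proves the main result (Theorem 3.4), and extends it to other kernels (Theorem 3.5).

## 2. Masking properties of bandlimited functions

In this section, $S\subset\{0,1\}^N$ is the set of consistent assignments to the $N$ wires of a given Boolean circuit with NAND gates. For every prime $p$, it is the set of common zeros in $\mathbb F_p^N$ of the polynomials
$$
u_j^2-u_j\quad(1\le j\le N),\qquad u_l+u_iu_j-1\quad(\text{for each gate with inputs } i,j \text{ and output } l). \tag{2}
$$

We first embed $S$ in a lattice whose short vectors can be decoded into short combinations of elements of $S$. Statements of this kind underlie hardness results for the closest vector problem [5]. The use of Reed–Solomon tables, power sums and Hankel matrices follows, as we recall it, the proof of polynomial-factor hardness for that problem in [14]. We need an explicit decoder, and give a complete argument.

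Fix an integer $L\ge1$ and a prime $p>8L^2N$. Let $J$ be the number of monomials $\phi$ of degree at most $3$ in $u_1,\dots,u_N$, and let $D=p^2J$. A *table* is a vector $k\in\mathbb Z^D$ with entries $k_{z,b}(\phi)$, where $z,b\in\mathbb F_p$. We extend each *cell* $k_{z,b}$ linearly to polynomials of degree at most $3$.

The *moments* of a table are
$$
m_r(\phi)(z)=\sum_{b\in\mathbb F_p}b^r\,k_{z,b}(\phi)\in\mathbb F_p\qquad(0^0=1).
$$
We identify $m_r(\phi)$ with its interpolating polynomial in $z$ of degree less than $p$, and extend $m_r$ linearly over $\mathbb F_p[z]$. Put $U=\sum_ju_jz^{j-1}$, and let a prime sign denote $d/dz$. We define $\Lambda$ as the set of tables that satisfy the following conditions.

* **(a)** $\deg m_r(\phi)\le rN$ for $0\le r\le 2L$ and all monomials of degree at most $3$.
* **(b)** $m_r(\phi)=m_{r-1}(\phi U)$ and $m_r(\phi)'=r\,m_{r-1}(\phi U')$ for $1\le r\le2L$ and all monomials of degree at most $2$.
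* **(c)** Every cell vanishes modulo $p$ on the polynomials (2).
* **(d)** The integer vector $y(k)=\big(\sum_bk_{z,b}(u_j)\big)_{1\le j\le N}$ is the same for all $z$.

These conditions are additive in $k$ and can be checked in polynomial time. In particular, $\Lambda$ is a subgroup of $\mathbb Z^D$ and $y:\Lambda\to\mathbb Z^N$ is a homomorphism.

For $v\in S$, write $U_v(z)=\sum_jv_jz^{j-1}$. Let $E(v)\in\{0,1\}^D$ be the table whose entry at $(z,b,\phi)$ is $\phi(v)$ if $b=U_v(z)$, and $0$ otherwise. Its moments for $r\le 2L$ are $\phi(v)U_v^r$, so
$$
E(v)\in\Lambda,\qquad y(E(v))=v,\qquad \|E(v)\|_1\le pJ. \tag{3}
$$

**Proposition 2.1 (Short tables).** *For any $k\in\Lambda$ with $\|k\|_1\le Lp/2$, there are integers $c_i$ and points $v_i\in S$ such that*
$$
y(k)=\sum_ic_iv_i,\qquad \sum_i|c_i|\le L.
$$
*They can be found in time polynomial in $p$.*

*Proof.* Call $z$ *light* if $\sum_{b,\phi}|k_{z,b}(\phi)|\le L$. At least $p/2$ values of $z$ are light. For light $z$, the set $B_z=\{b:k_{z,b}\ne0\}$ has at most $L$ elements, and the corresponding cells remain nonzero modulo $p$.

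Let $H$ be the matrix over $\mathbb F_p[z]$ with entries $m_{r+t}(\phi)$. Its rows are indexed by the pairs $(r,\phi)$ with $0\le r\le L$, and its columns by $0\le t\le L$. Identify column vectors with polynomials $P$ of degree at most $L$. For light $z$,
$$
(H(z)P)_{r,\phi}=\sum_{b\in B_z}b^rP(b)\,k_{z,b}(\phi).
$$
Since Vandermonde matrices are invertible, the kernel of $H(z)$ consists of the polynomials that vanish on $B_z$. Hence $H(z)$ has rank $|B_z|$, and its first $|B_z|$ columns are independent.

Let $\ell$ be the rank of $H$ over $\mathbb F_p(z)$. By (a), every minor of $H$ has degree at most $2LN(L+1)<p/2$. Thus $H(z_0)$ has rank $\ell$ for some light $z_0$, and $\ell\le L$. If $\ell=0$, then $y(k)=0$ and we are done. Otherwise, write $B_{z_0}=\{b_1,\dots,b_\ell\}$ and $\kappa_i=k_{z_0,b_i}$.

We now work in the ring $\mathcal R=\mathbb F_p[[z-z_0]]$. The first $\ell$ columns of $H$ have an $\ell\times\ell$ minor that is a unit in $\mathcal R$. By Cramer's rule, the kernel of $H$ contains a monic polynomial $P$ of degree $\ell$ with coefficients in $\mathcal R$. At $z_0$, its roots are the distinct elements $b_i$. By Hensel's lemma, $P$ has roots $\lambda_i\in\mathcal R$ with $\lambda_i(z_0)=b_i$, and their differences are units.

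The equation $HP=0$ is a linear recurrence for each sequence $m_0(\phi),\dots,m_{L+\ell}(\phi)$. Solving it gives
$$
m_r(\phi)=\sum_{i=1}^{\ell}\gamma_i(\phi)\lambda_i^r\qquad(0\le r\le2\ell,\ \deg\phi\le3), \tag{4}
$$
where $\gamma_i(\phi)\in\mathcal R$ has constant term $\kappa_i(\phi)\bmod p$. We extend $\gamma_i$ linearly over $\mathcal R$.

Let $\phi$ be a monomial of degree at most $2$. Substituting (4) into the first identity in (b), for $1\le r\le\ell$, yields
$$
\gamma_i(\phi U)=\lambda_i\gamma_i(\phi). \tag{5}
$$
The second identity, together with $m_0(\phi)'=0$, yields
$$
\sum_i\gamma_i(\phi)'\,\lambda_i^r+\sum_i\big(\lambda_i'\gamma_i(\phi)-\gamma_i(\phi U')\big)\,r\lambda_i^{r-1}=0\qquad(0\le r<2\ell).
$$
This is a confluent Vandermonde system, and its determinant $\pm\prod_{i<j}(\lambda_i-\lambda_j)^4$ is a unit. Therefore $\gamma_i(\phi)'=0$, which implies
$$
\gamma_i(\phi)\equiv\kappa_i(\phi)\pmod{(z-z_0)^p}\qquad(\deg\phi\le2). \tag{6}
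$$

Define $v_i\in\mathbb F_p^N$ by $\lambda_i\equiv\sum_jv_{ij}z^{j-1}$ modulo $(z-z_0)^N$. For $\deg\phi\le1$, equations (5) and (6) give
$$
\sum_j\kappa_i(\phi u_j)z^{j-1}\equiv\kappa_i(\phi)\sum_jv_{ij}z^{j-1}\pmod{(z-z_0)^N}.
$$
Both sides have degree less than $N$, so they are equal in $\mathbb F_p[z]$. With $c_i=\kappa_i(1)$, it follows that
$$
\kappa_i(\phi)\equiv c_i\,\phi(v_i)\pmod p\qquad(\deg\phi\le2).
$$

If $c_i\neq0$, then (c) shows that $v_i\in S$. Moreover, $\kappa_i(u_j)=c_iv_{ij}$ as integers, because both sides have modulus at most $L<p/2$. If $c_i=0$, then $\kappa_i(u_j)=0$ for the same reason, and we discard this index. Now (d) gives $y(k)=\sum_ic_iv_i$, and $\sum_i|c_i|\le L$ because $z_0$ is light.

To find a decomposition, search for a light $z$ at which every vector $(k_{z,b}(u_j))_j$ equals $k_{z,b}(1)$ times an element of $S$. We have shown that such a $z$ exists, and by (d) any such $z$ will do. ∎

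Next we pass from the lattice to continuous variables. The interpolant must not reveal new information between lattice points. We ensure this by repeating each coordinate and using the Fejér kernel $\psi(t)=(\sin \pi t)^2/(\pi t)^2$.

**Proposition 2.2 (Bandlimited interpolation).** *Let $g:\mathbb Z^D\to\mathbb R$ be positive definite with $g(0)=1$, and let $R\ge2$ be an integer. For $t\in\mathbb R^{D\times R}$, define*
$$
\Pi(t,k)=\prod_{a=1}^D\prod_{r=1}^R\psi(t_{ar}-k_a),\qquad G(t)=\sum_{k\in\mathbb Z^D}g(k)\,\Pi(t,k).
$$
*Then $G$ is the Fourier transform of a symmetric probability measure on $[-2\pi,2\pi]^{DR}$, and $G(t)=g(k)$ when every column of $t$ equals $k$. Furthermore, if $k_a^*$ is a most frequent value among the integers obtained by rounding $t_{a1},\dots,t_{aR}$, then*
$$
|G(t)-g(k^*)\Pi(t,k^*)|\le D\,2^{1-R/2}. \tag{7}
$$

*Proof.* Regard $g$ as a function on the diagonal subgroup of $(\mathbb Z^D)^R$, and extend it by zero. Extension by zero from a subgroup preserves positive definiteness, since the Gram matrices split into blocks indexed by cosets. By Herglotz's theorem, the extension is the Fourier transform of a probability measure on $[0,2\pi)^{DR}$.

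For $0\le\omega<2\pi$, Poisson summation gives
$$
\sum_{j\in\mathbb Z}e^{i\omega j}\psi(t-j)=\Big(1-\frac{\omega}{2\pi}\Big)e^{i\omega t}+\frac{\omega}{2\pi}\,e^{i(\omega-2\pi)t}. \tag{8}
$$
The right-hand side is a convex combination of waves with frequencies in $[-2\pi,2\pi]$. Applying (8) in every coordinate produces the required measure, which is symmetric because $G$ is real. The interpolation property holds because $\psi(0)=1$ and $\psi$ vanishes at all other integers.

To prove (7), put $\pi_a(j)=\prod_r\psi(t_{ar}-j)$. Taking $\omega=0$ in (8) shows that $\sum_j\pi_a(j)\le1$. If $j\ne k_a^*$, then $|t_{ar}-j|\ge1/2$ for at least $R/2$ indices $r$, and each of these factors is at most $4/\pi^2<1/2$. Hence
$$
\sum_{j\ne k_a^*}\pi_a(j)\le2^{1-R/2}\sum_j\psi(t_{a1}-j)=2^{1-R/2}.
$$
Summing over the $D$ coordinates in which $k$ may differ from $k^*$, and using $|g|\le1$, gives (7). ∎

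Together, the two propositions give a function whose values throughout the large cube $\Omega_d=[-2^d,2^d]^d$ can be simulated from a few phases of a plane wave on $S$.

**Theorem 2.3 (Masked plane waves).** *For any circuit as above and any integer $n\ge2$, there are a dimension $d=d(n,N)\ge n$, polynomially bounded in $n$ and $N$, and a polynomial-time injection $X:S\to\{0,1\}^d$ with the following property. For every $\theta\in\mathbb R^N$, there is $f_\theta\in\mathcal B_d$ such that:*

1. *For all $v\in S$, $\;|f_\theta(X(v))-\cos(2\pi\theta\cdot v)|\le2/n$.*
2. *Given a rational $x\in\Omega_d$, a polynomial-time procedure that does not depend on $\theta$ returns $\rho\in[0,1]$, integers $c_i$ with $\sum_i|c_i|\le d$, and points $v_i\in S$, such that*
$$
\Big|f_\theta(x)-\rho\cos\Big(2\pi\sum_ic_i\,\theta\cdot v_i\Big)\Big|\le2^{-n}.
$$

*Proof.* Take $L=2n(n+2)J$, the least prime $p>8L^2N$, $R=2(n+3+\lceil\log_2D\rceil)$ and $d=7DR$. Define
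$$
g(k)=\exp\Big(-\frac{\|k\|_1}{npJ}\Big)\cos\big(2\pi\theta\cdot y(k)\big)\quad(k\in\Lambda),\qquad g(k)=0\quad(k\notin\Lambda).
$$
The exponential factor is positive definite on $\mathbb Z^D$. So is the cosine factor, extended by zero from the subgroup $\Lambda$. Hence $g$ is positive definite, and Proposition 2.2 provides a function $G$.

Split the coordinates of $x$ into $DR$ blocks of seven, and let $t(x)$ be the array of block averages. The function $G(t(x))$ has spectrum in $[-2\pi/7,2\pi/7]^d\subset[-0.9,0.9]^d$. Convolve its spectral measure with a smooth, even probability density supported in $[-\delta,\delta]^d$, where $\delta=2^{-n-2-d}/d$. The result is the spectrum of a function $f_\theta\in\mathcal B_d$, and
$$
|f_\theta(x)-G(t(x))|\le\delta\|x\|_1\le2^{-n-2}\qquad(x\in\Omega_d). \tag{9}
$$

Let $X(v)$ consist of $7R$ copies of $E(v)$, arranged so that every column of $t(X(v))$ equals $E(v)$. The first assertion follows from (3) and (9).

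For the second, compute $k^*$ from $t(x)$. If $k^*\notin\Lambda$ or $\|k^*\|_1>Lp/2$, then $|g(k^*)|\le2^{-n-2}$, and we return $\rho=0$ with an empty list. Otherwise, we return the decomposition of $y(k^*)$ from Proposition 2.1, and take for $\rho$ an approximation of
$$
\exp\big(-\|k^*\|_1/(npJ)\big)\,\Pi(t(x),k^*)
$$
to within $2^{-n-2}$. In both cases, (7) and (9) each contribute a further error of at most $2^{-n-2}$. ∎

Note that $v_j=\sum_bE(v)_{0,b}(u_j)$. Reducing $2\pi\theta_j$ to $[-\pi,\pi]$ and spreading it over seven copies of each of these entries, we obtain $w\in[-1,1]^d$ with
$$
\cos(2\pi\theta\cdot v)=\cos(w\cdot X(v))\qquad(v\in S). \tag{10}
$$

## 3. Reconstruction of generalized bandlimited functions from point values

We now choose the circuit so that the phases $\theta\cdot v$ look random. From here on, $n$ ranges over powers of two. Algorithms may be randomized and may use polynomially many advice bits.

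**Definition 3.1 (Learning with errors).** Let $Q=Q(n)$ be a power of two. Let $\bar A$ be a uniform matrix over $\mathbb Z_Q$ with $n$ columns and polynomially many rows, and let $\bar s\in\mathbb Z_Q^n$ be uniform. Let the entries of $e$ be independent Gaussians of variance $n$, rounded to integers and conditioned to lie in $[-n,n]$. The hypothesis $\mathrm{LWE}_Q$ states that every polynomial-time algorithm distinguishes $(\bar A,\bar A\bar s+e)$ from a uniform pair with advantage $n^{-\omega(1)}$.

This is a standard hypothesis. It follows from the worst-case quantum hardness of approximating lattice problems within a factor $Q\cdot\mathrm{poly}(n)$ [15, 16].

Write $Q=2^q$ and $m=nq$, and let $h\ge1$ be an integer. We assume $2\le q\le n$ and $h\le n$. Draw $A_1,\dots,A_n\in\{0,1\}^{m\times m}$ and $s\in\mathbb Z_Q^m$ uniformly. For words $\mathbf a$ over $\{1,\dots,n\}$, define
$$
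s_\varnothing=s,\qquad s_{\mathbf aj}=A_js_{\mathbf a}+e_{\mathbf aj}, \tag{11}
$$
with independent errors as in Definition 3.1. The following result is due, in a rounded form, to Boneh, Lewi, Montgomery and Raghunathan [3]. We include a proof, which uses the hybrid argument of [7].

**Theorem 3.2 (Pseudorandom phases).** *Under $\mathrm{LWE}_Q$, a polynomial-time algorithm that knows $A_1,\dots,A_n$ has advantage $n^{-\omega(1)}$ in distinguishing the oracle $\mathbf a\mapsto s_{\mathbf a}$, on words of length $h$, from a uniformly random function.*

*Proof.* Stack the $A_j$ into one matrix $A$, and let $\Gamma=I_n\otimes(1,2,\dots,2^{q-1})^{\mathsf T}$. The map $A\mapsto A\Gamma$ is a bijection onto the $nm\times n$ matrices over $\mathbb Z_Q$, inverted by binary expansion. Adding $As'$ to $A\Gamma\bar s+e$, with $s'$ uniform, produces $As+e$ with $s$ uniform. The same operation leaves a uniform vector uniform. Hence $(A,As+e)$ is indistinguishable from $A$ paired with a uniform vector.

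Suppose the algorithm makes $T$ oracle calls. In experiment $(j,t)$, the vectors at depth $j$ are independent and uniform. So are the children of the first $t$ nodes of depth $j$ through which the calls pass. All other vectors below depth $j$ follow (11).

Experiment $(0,0)$ is the true oracle, $(j,T)$ is equivalent to $(j+1,0)$, and $(h-1,T)$ is a random function. Experiments $(j,t-1)$ and $(j,t)$ differ only in whether the children of one node are $As+e$ or uniform, and everything else can be generated as the calls arrive. The total advantage is therefore at most $hT\,n^{-\omega(1)}$. ∎

**Definition 3.3 (Reconstruction algorithm).** A *reconstruction algorithm with noise level $\tau$* receives the dimension $d$ and a Boolean circuit of polynomial size that samples exactly from a probability measure $\mu$ on $B$. It adaptively chooses rational points $x\in\Omega_d$ and reads digits of $f(x)+\zeta$, where the $\zeta$ are independent and uniform on $[-\tau,\tau]$. After a time polynomial in $d$, it outputs a ReLU network $\tilde f$ with rational weights and arbitrary architecture.

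**Theorem 3.4 (Hardness for bandlimited functions).** *There is an absolute constant $c>0$ with the following property. Assume one of the following:*

* *(i) $\mathrm{LWE}_Q$ holds for $Q=n^b$ for every integer $b\geq 2$, and $\tau=d^{-\alpha}$ for some fixed $\alpha>0$;*
* *(ii) $\mathrm{LWE}_Q$ holds for $Q=2^{\lceil n^\beta\rceil}$ for some $0<\beta<1$, and $\tau=2^{-d^{c\beta}}$.*

*Then, for every reconstruction algorithm with noise level $\tau$, there is a sequence of dimensions $d\to\infty$, measures $\mu$ and functions $f\in\mathcal B_d$ such that*
$$
\mathbb P\big(\|\tilde f-f\|_{L^2(\mu)}\le0.7\big)\longrightarrow0.
$$
*Moreover, $f(x)=\cos(w\cdot x)+o(1)$ uniformly on the support of $\mu$, for some $w\in[-1,1]^d$.*

*Proof.* We construct a random pair $(\mu,f)$. Consider a circuit that takes a word $\mathbf a=(a_1,\dots,a_h)$ and computes the binary digits of the first row of $A_{a_h}\cdots A_{a_1}$ modulo $Q$. After padding, its number of wires depends only on $n$, $q$ and $h$, and is bounded by a fixed power of $n$. Its consistent assignments $v(\mathbf a)$ correspond bijectively to the words.

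Let $\theta$ assign $2^ts_j/Q$ to the wire that carries digit $t$ of entry $j$, and zero to all other wires. Apply Theorem 2.3. Set $f=f_\theta$, and let $\mu$ be the uniform measure on the $n^h$ points $x_{\mathbf a}=X(v(\mathbf a))$. This measure does not depend on $s$. We have $n\le d\le n^{C}$ for an absolute integer $C$, and we put $c=1/(2C)$. The last assertion of the theorem follows from Theorem 2.3 and (10).

Let $\omega_{\mathbf a}\in\mathbb R/\mathbb Z$ be the first entry of $s_{\mathbf a}$ divided by $Q$. The errors accumulated in (11) are at most $n(1+m+\dots+m^{h-1})\le n^{2h+1}$ in each entry. Hence
$$
\operatorname{dist}\big(\theta\cdot v(\mathbf a)-\omega_{\mathbf a},\,\mathbb Z\big)\le\eta:=n^{2h+1}/Q. \tag{12}
$$

Suppose the algorithm runs in time $T\le d^{\gamma}$, where $\gamma$ is an integer.

* In case (i), we may assume $\gamma\ge\alpha$. We take $h=(\gamma+1)C+2$ and $Q=n^{(2\gamma+1)C+2h+2}$.
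* In case (ii), we take $h=\log_2n$, and note that $1/\tau\le2^{n^{\beta/2}}$.

In both cases $q,h\le n$ for large $n$. With $\Delta=2^{1-n}+2\pi d\eta$, we have
$$
T\Delta/\tau\to0,\qquad n(dT+n)/n^h\to0. \tag{13}
$$

Let $P_n$ be the probability that the algorithm attains accuracy $0.7$ on the random pair $(\mu,f)$. It suffices to prove that $P_n\to0$, since some realization of the pair has success probability at most $P_n$. We do so by building a test for Theorem 3.2.

The test knows the $A_j$, so it can give the algorithm a sampler for $\mu$. When the algorithm asks for a value at $x$, the test obtains $\rho$, $c_i$ and $v_i=v(\mathbf a_i)$ from Theorem 2.3. Using at most $d$ oracle calls, it computes
$$
\rho\cos\Big(2\pi\sum_ic_i\,\omega_{\mathbf a_i}\Big) \tag{14}
$$
to within $2^{-n}$, adds uniform noise, and returns the result. Only $T$ digits are ever read, so they can be sampled with exponentially small error in total variation.

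When the algorithm stops, the test clips $\tilde f$ to $[-1,1]$, which does not increase its error. It draws $n$ independent uniform words and computes, to within $10^{-3}$, the average over these words of
$$
\big(\tilde f(x_{\mathbf a})-\cos2\pi\omega_{\mathbf a}\big)^2. \tag{15}
$$
It accepts if the result is at most $0.495$.

Suppose first that the oracle is a random function. By (13), with probability $1-o(1)$ the $n$ words are distinct and were not used earlier. The terms (15) are then conditionally independent, lie in $[0,4]$, and have means $\tilde f(x_{\mathbf a})^2+\frac12$. By Hoeffding's inequality, the test accepts with probability $o(1)$.

Suppose now that the oracle is given by (11). Since the $c_i$ are integers, (12) and Theorem 2.3 show that the computed value of (14) is within $\Delta$ of $f(x)$. Shifting the noise by $\Delta$ changes its law by at most $\Delta/\tau$ in total variation. By (13), the simulated run is therefore within $o(1)$, in total variation, of a true run on $(\mu,f)$.

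It follows that $\|\tilde f-f\|_{L^2(\mu)}\le0.7$ with probability at least $P_n-o(1)$. On that event, the mean of (15) over all words is at most
$$
(0.7+2/n+2\pi\eta)^2=0.49+o(1).
$$
By Hoeffding's inequality again, the test accepts with probability at least $P_n-o(1)$. Theorem 3.2 now gives $P_n\to0$. ∎

The exponential kernel is not special. In [12], $K$ is bounded by $1$ on $[-dM,dM]$, so a kernel that is admissible in every dimension is bounded on $\mathbb R$. The next result covers all such real kernels that are Lipschitz and nonconstant, including the Gaussian, the Runge function and $\tanh$.

**Theorem 3.5 (Hardness for general kernels).** *Assume (i), and let $K:\mathbb R\to[-1,1]$ be analytic, Lipschitz and nonconstant. There are constants $M$ and $C'$, depending only on $K$, with the following property. For every reconstruction algorithm that chooses its points in $B$, there is a sequence of dimensions $d\to\infty$, measures $\mu$ and functions (1) with $C_F\le C'd$, on which it attains accuracy $0.6$ with probability tending to zero.*

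*Proof.* Since $K$ is real, bounded and nonconstant, its distributional Fourier transform does not vanish on $(0,\infty)$. We can thus choose $\chi\in C_c^\infty(0,\infty)$ with $\int K\hat\chi=1$, where $\hat\chi(s)=\int\chi(\xi)e^{-i\xi s}d\xi$. Let $\xi_0\in(0,1]$ be a lower bound for its support. Choose $V\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, put $Y=2d/\xi_0$, and define
$$
\Psi(t,\lambda)=\operatorname{Re}\iint\chi(\xi)\,e^{i\xi b}\,V(b/Y)\,K(t/\xi-\lambda b)\,db\,d\xi .
$$
The substitution $s=t/\xi-b$ gives
$$
\Psi(t,1)=\operatorname{Re}\ e^{it}\int K(s)\int\chi(\xi)\,V\Big(\frac{t/\xi-s}{Y}\Big)e^{-i\xi s}\,d\xi\,ds .
$$
Let $|t|\le d$. The inner integral equals $\hat\chi(s)$ for $|s|\le Y/2$, and two integrations by parts show that it is $O(s^{-2})$, uniformly in $t$ and $d$. Hence $\Psi(t,1)=\cos t+O(1/d)$.

Given $f\in\mathcal B_d$ with spectrum $F$, define on $[0,1]^{2d}$
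$$
f_K(x,x')=\int F(w)\,\Psi(w\cdot x,\bar x')\,dw,\qquad \bar x'=\frac1d\sum_jx_j'.
$$
This is a superposition of the kernel $K$ with frequencies $(w/\xi,-b\mathbf 1/d)$, which are bounded by $4/\xi_0$, against a real measure of total variation $O(d)$. Mollifying that measure changes $f_K$ as little as we wish and puts it in the form (1), with $M=1+4/\xi_0$. Furthermore, $f_K(x,\mathbf 1)=f(x)+O(1/d)$. For large $d$, a network with error at most $0.6$ for $f_K$ and $\mu\otimes\delta_{\mathbf 1}$ therefore yields one with error at most $0.7$ for $f$ and $\mu$.

It remains to simulate values of $f_K$ from values of $f$. Because $F$ is even, only the even part of $\Psi(\cdot,\lambda)$ on $[-d,d]$ matters. Its $2d$-periodic extension is bounded by $O(d)$ and has Lipschitz constant $O(d^2)$ in $(t,\lambda)$. A Fejér sum $\sum_ja_j(\lambda)\cos(\pi jt/d)$ of polynomial degree approximates it to any prescribed inverse power of $d$. To the same accuracy, $f_K(x,x')$ equals
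$$
\sum_ja_j(\bar x')\,f(\pi jx/d).
$$
The coefficients are $O(d)$ and can be tabulated as advice on a polynomially fine grid. The points $\pi jx/d$ lie in $\Omega_d$ for large $d$, and can be rounded to rational points because $|f(x)-f(\tilde x)|\le\|x-\tilde x\|_1$.

Let $T$ and $\tau$ be the running time and noise level of the given algorithm. Values of $f$ with a sufficiently small inverse polynomial noise level thus determine $f_K$ to within $\tau/(dT)$. After adding fresh noise, they simulate a run on $f_K$ up to $o(1)$ in total variation. We have constructed a reconstruction algorithm for $\mathcal B_d$, and Theorem 3.4 supplies instances on which it fails. ∎

We add three comments on the instances in Theorem 3.4.

First, very small networks exist for them. Folding the range of $w\cdot x$ onto $[0,\pi]$ takes $O(\log d)$ units [18], and piecewise linear interpolation of the cosine then attains any fixed accuracy for large $d$. Yet no network of polynomial size and accuracy $0.7$ can be found efficiently. The proof only uses that $\tilde f$ can be evaluated in polynomial time, so changing the activation function does not help.

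Second, the constant $0.7$ may be replaced by any number below $1/\sqrt2$. Applying the average (15) to $\tilde f=0$ shows that $\|f\|_{L^2(\mu)}\to1/\sqrt2$ in probability. Asymptotically, the algorithm does no better than the zero network.

Third, $\mu$ need not be singular. Replacing each atom by the uniform measure on the adjacent subcube of side $d^{-2}$ moves the values of $f$ by at most $1/d$. The same proof applies, with the test points drawn from these subcubes. Then $\mu$ is normalized Lebesgue measure on a set that has an efficient membership test and an efficient sampler.

## 4. Discussion

The approximation theorem of [12] holds for every measure. We have shown that, under LWE, it has no efficient constructive counterpart of the same generality, even when the spectrum is a smooth probability density and the evaluation points are chosen freely. The obstruction is purely computational, since polynomially many values contain all the information that is needed.

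Two questions remain. The first concerns exact evaluation. Our proof needs some noise, although $2^{-d^{c\beta}}$ is enough, and it says nothing about algorithms that may request arbitrarily many correct digits. Lattice reduction is known to exploit such precision for a single plane wave [17].

The second is to identify the measures for which reconstruction is efficient. Ours encode a computation and are far from log-concave. It would be interesting to know whether time polynomial in $d$ and $1/\epsilon$ suffices for every log-concave measure.

## References

[1] D. Angluin, M. Kharitonov, When won't membership queries help?, *J. Comput. System Sci.* 50 (1995).

[2] A. R. Barron, Approximation and estimation bounds for artificial neural networks, *Machine Learning* 14 (1994).

[3] D. Boneh, K. Lewi, H. Montgomery, A. Raghunathan, Key homomorphic PRFs and their applications, *CRYPTO* 2013.

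[4] S. Chen, A. Gollakota, A. Klivans, R. Meka, Hardness of noise-free learning for two-hidden-layer neural networks, *NeurIPS* 2022.

[5] I. Dinur, G. Kindler, R. Raz, S. Safra, Approximating CVP to within almost-polynomial factors is NP-hard, *Combinatorica* 23 (2003).

[6] V. Feldman, On the power of membership queries in agnostic learning, *J. Mach. Learn. Res.* 10 (2009).

[7] O. Goldreich, S. Goldwasser, S. Micali, How to construct random functions, *J. ACM* 33 (1986).

[8] O. Goldreich, L. Levin, A hard-core predicate for all one-way functions, *STOC* 1989.

[9] D. Krieg, Tractability of sampling recovery on unweighted function classes, arXiv:2304.14169.

[10] E. Kushilevitz, Y. Mansour, Learning decision trees using the Fourier spectrum, *SIAM J. Comput.* 22 (1993).

[11] S. Ma, Y. Yang, Minimax rates for learning spectral Barron functions by deep ReLU neural networks, arXiv:2609.39020.

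[12] H. Montanelli, H. Yang, Q. Du, Deep ReLU networks overcome the curse of dimensionality for generalized bandlimited functions, arXiv:1903.00735.

[13] A. M. Neuman, A. F. Lerma Pineda, J. J. Bramburger, S. Brugiapaglia, Reconstruction of frequency-localized functions from pointwise samples via least squares and deep learning, arXiv:2502.09794.

[14] OpenAI, *Ten advances in mathematics and theoretical computer science* (2026), chapter on the closest vector problem. Cited from memory; no result from it is assumed here.

[15] C. Peikert, O. Regev, N. Stephens-Davidowitz, Pseudorandomness of Ring-LWE for any ring and modulus, *STOC* 2017.

[16] O. Regev, On lattices, learning with errors, random linear codes, and cryptography, *J. ACM* 56 (2009).

[17] M. J. Song, I. Zadik, J. Bruna, On the cryptographic hardness of learning single periodic neurons, *NeurIPS* 2021.

[18] M. Telgarsky, Benefits of depth in neural networks, *COLT* 2016.

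[19] F. Voigtlaender, $L^p$ sampling numbers for the Fourier-analytic Barron space, arXiv:2208.07605.
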